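\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\overset{\text{\tiny def}}{=}}

\begin{document}

\title{A Short Proof of the Small-Error Capacity Expansion of the
One-Bit Deletion and Duplication Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a block of $\ell\geq 2$ bits, one uniformly chosen bit is deleted with
probability $p$ or duplicated with probability $q$. Mirghasemi and
Tchamkerten expanded the capacity of this channel for
$(p+q)\log\ell\to0$. We give a short, self-contained proof based on the
chain rule and Jensen's inequality, with no enumeration of runs and no
generating functions. It yields explicit error bounds whenever
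$p+q\leq1/2$ and removes a factor $\log^2\ell$ from the quadratic error
term. It also shows that their accompanying expansion of an upper bound on
capacity lacks an error term. We supply this term and determine exactly
when it may be omitted.
\end{abstract}

\section{Introduction}

Fix an integer $\ell\geq2$ and numbers $p,q\geq0$ with
$$\eps\defeq p+q\leq1\,.$$
The one-bit deletion and duplication channel takes a word
$X\in\{0,1\}^\ell$ and draws a position $J$ uniformly from
$\{1,\dots,\ell\}$. Its output $Y$ is
\begin{itemize}
\item the word $Y^-$ obtained by deleting $X_J$, with probability~$p$;
\item the word $Y^+$ obtained by writing $X_J$ twice, with
probability~$q$;
\item the word $X$ itself, with probability $1-\eps$.
\end{itemize}
The input, the position, and the choice among the three cases are
independent. The capacity per input bit is
$$C_{SI}\defeq\frac1\ell\max_{P_X}I(X;Y)\,.$$

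The subscript stands for side information. If many blocks are sent and the
outputs are concatenated, one obtains a segmented channel, a model due to
Liu and Mitzenmacher \cite{LM}. Telling the receiver where each output
block ends gives back the channel above. Capacity bounds based on such
side information appear in \cite{FD,WAD}.

Mirghasemi and Tchamkerten \cite[Theorem~1]{MT} expanded $C_{SI}$ for
$\eps\log\ell\to0$ by matching a lower and an upper bound. For the lower
bound, they compute the exact rate of a Markov input by classifying
supersequences and counting words according to their runs. They then
specialize to the uniform input and estimate a binomial sum, using
generating functions and Flajolet's singularity analysis \cite{Fl}. For
the upper bound, they use a run count from \cite{RD} and expand a sum over
all input words term by term. This last step is what requires
$\eps\log\ell\to0$. Average entropies for a single deletion were later
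computed in \cite{SSBY}, again by counting runs. We know of no other proof
of the theorem.

Here we avoid these computations by keeping $J$ as a random variable. The
chain rule reduces the entropy of $Y^+$ to the mean number of equal
adjacent bits. Everything else depends on the length $R$ of the run that
contains $J$: under the uniform input, the lower bound involves
$\E\log R$, and Jensen's inequality controls the upper bound by a moment
of $R$. Both are estimated by extending the block to an infinite sequence.

Two ingredients are borrowed. The bounds of Proposition~\ref{prop} and the
decomposition \eqref{eq:I} behind them come from \cite{MT}. The use of the
run containing a given bit of an infinite sequence, and of its mean
logarithmic length, comes from the work of Kanoria and Montanari on
i.i.d.\ deletions \cite[Section~IV]{KM}. We prove what we need of both, and
rely on no result from the references.

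We write $\log$ for the base $2$ logarithm and $\ln$ for the natural one.
A run of a word is a maximal interval of positions carrying the same bit.
If $x\in\{0,1\}^\ell$ has runs of lengths $r_1,r_2,\dots$, we set
$$\hat H(x)\defeq\sum_i\frac{r_i}{\ell}\log\frac{\ell}{r_i}\,.$$
Section~\ref{sec:results} states the results and
Section~\ref{sec:proofs} proves them.

\section{Main Results}\label{sec:results}

Let $L$ be the value of $I(X;Y)/\ell$ for uniform $X$, denoted
$L_{SI}^{0.5}$ in \cite{MT}. For $\eps<1$, put $t\defeq\eps/(1-\eps)$ and
\begin{align}\label{eq:U}
U\defeq{}&\frac{p(\ell-1)+q\log(2^{\ell+1}-2)}{\ell}\nonumber\\
&+\frac{1-\eps}{\ell}\log\sum_{x\in\{0,1\}^\ell}2^{-t\hat H(x)}\,.
\end{align}

\begin{proposition}[\cite{MT}]\label{prop}
If $\eps<1$, then $L\leq C_{SI}\leq U$.
\end{proposition}

\subsection*{Asymptotics}

We compare all three quantities with
$$F\defeq1-\frac{p+q}{\ell}\log\ell+\frac p\ell(K-1)+\frac q\ell(K+1)\,,$$
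where $K\defeq\sum_{j\geq1}2^{-j-1}j\log j\simeq1.2885$.

\begin{theorem}\label{thm}
Let $\ell\geq2$.
\begin{itemize}
\item[i.] For every $\eps\leq1$,
$$-\frac{15\eps}{\ell^2}\leq L-F\leq0\,.$$
\item[ii.] For $\eps\leq1/2$,
$$-\frac{15\eps}{\ell^2}\leq U-F\leq
-\frac{\eps}{4\ell^2}+\frac{9\eps^2}{\ell}\,.$$
\item[iii.] For $\eps\leq1/2$, the bounds in ii.\ also hold for
$C_{SI}-F$.
\end{itemize}
\end{theorem}

Now let $\ell\to\infty$, with $p$ and $q$ allowed to depend on $\ell$. The
three parts of \cite[Theorem~1]{MT} assert that
\begin{align}
L&=F+O(\eps/\ell^2)\,,\label{eq:MT1}\\
U&=F+O(\eps^2(\log\ell)^2/\ell)\,,\label{eq:MT2}\\
C_{SI}&=F+O(\eps/\ell^2)+O(\eps^2(\log\ell)^2/\ell)\,.\label{eq:MT3}
\end{align}
The first is stated for all $\eps\leq1$. The other two are stated for
$\eps\log\ell\to0$, which forces $\eps\leq1/2$ for large $\ell$.

\begin{corollary}\label{cor}
\leavevmode
\begin{itemize}
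\item[i.] Expansion \eqref{eq:MT1} holds for all $\eps\leq1$.
\item[ii.] For $\eps\leq1/2$, both $U$ and $C_{SI}$ equal
$$F+O(\eps/\ell^2)+O(\eps^2/\ell)\,.$$
In particular, \eqref{eq:MT3} holds.
\item[iii.] For $0<\eps\leq1/2$, expansion \eqref{eq:MT2} holds if and
only if
$$\liminf_{\ell\to\infty}\,\eps\,\ell\,(\log\ell)^2>0\,.$$
\end{itemize}
\end{corollary}

For $\eps=0$ we simply have $U=F=1$. By part iii., \eqref{eq:MT2} is false
as stated when $\eps$ is positive and very small, for instance when
$\eps=\ell^{-2}$. It needs the term $O(\eps/\ell^2)$ that is already
present in \eqref{eq:MT1} and \eqref{eq:MT3}. That term is lost in
\cite[eq.~(24)]{MT}, where the mean of $\hat H$ is equated with
$\log\ell-K$; by Lemma~\ref{lem} below, the two differ by at least
$1/(4\ell)$. The capacity expansion \eqref{eq:MT3} is unaffected.

\section{Proofs}\label{sec:proofs}

Let $i<j$. The words obtained from $x$ by deleting $x_i$ and by deleting
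$x_j$ agree outside one window, where one reads $x_{i+1}\cdots x_j$ and
the other reads $x_i\cdots x_{j-1}$. The same holds for duplication. In
either case, the two words coincide exactly when $i$ and $j$ lie in the
same run.

Let $R$ be the length of the run of $X$ containing $J$. Given $X$, the
realized value of $Y^\pm$ thus has probability $R/\ell$, so
\begin{equation}\label{eq:cond}
H(Y^\pm|X=x)=\E[\log(\ell/R)\mid X=x]=\hat H(x)\,.
\end{equation}
The length of $Y$ is independent of $X$ and identifies which of the three
cases occurred. Conditioning on it gives, for any input distribution,
\begin{align}\label{eq:I}
I(X;Y)={}&pH(Y^-)+qH(Y^+)\nonumber\\
&+(1-\eps)H(X)-\eps\,\E\hat H(X)\,.
\end{align}

\subsection{Proof of Proposition~\ref{prop}}

The lower bound is immediate from the definition of $C_{SI}$. For the
upper bound, we have $H(Y^-)\leq\ell-1$, and
$H(Y^+)\leq\log(2^{\ell+1}-2)$ because $Y^+$ is never one of the two
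alternating words. By Jensen's inequality, the second line of \eqref{eq:I}
is
$$(1-\eps)\,\E\log\frac{2^{-t\hat H(X)}}{P_X(X)}
\leq(1-\eps)\log\sum_x2^{-t\hat H(x)}\,.$$
Hence $I(X;Y)\leq\ell U$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm}}

From here on, $X$ is uniform. Put $\delta\defeq K-\E\log R$.

\begin{lemma}\label{lem}
We have $\E R\leq3$ and $1/(4\ell)\leq\delta\leq13/\ell$.
\end{lemma}

\begin{IEEEproof}
Extend $X$ in both directions by independent fair bits, and let
$\{J-A,\dots,J+B\}$ be the run containing $J$ in the infinite sequence.
For $a,b\geq0$,
$$\Pr(A=a,B=b\mid J)=2^{-a-b-2}\,.$$
So $(A,B)$ is independent of $J$, and the length $S\defeq A+B+1$ satisfies
$\Pr(S=j)=j\,2^{-j-1}$. Therefore
$$\E\log S=K,\qquad\E S=3,\qquad\E S^2=13\,.$$
We have $1\leq R\leq S$, and $R=S$ unless $J\leq A$ or $J>\ell-B$. Given
$(A,B)$, this exception has probability at most $S/\ell$. Thus $\E R\leq3$
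and
$$\delta=\E\log\frac SR\leq\frac{\E[S\log S]}{\ell}
\leq\frac{\E S^2}{\ell}=\frac{13}{\ell}\,.$$
Finally, $S/R\geq2$ on the event $\{J=1,A\geq1,B=0\}$, which has
probability $1/(4\ell)$. Hence $\delta\geq1/(4\ell)$.
\end{IEEEproof}

\medskip
\noindent\emph{Part i.} The word $Y^-$ is uniform given any value of $J$,
so $H(Y^-)=\ell-1$.

Let $N$ be the number of indices $i$ with $Y^+_i=Y^+_{i+1}$. Duplication
adds one equal pair to the $\ell-1$ adjacent pairs of $X$, so
$\E N=(\ell+1)/2$. Since $J$ is one of these $N$ indices,
$$H(J|Y^+)\leq\E\log N\leq\log\frac{\ell+1}{2}\,.$$
The pairs $(X,J)$ and $(Y^+,J)$ determine each other, so the chain rule
gives
\begin{align*}
H(Y^+)&=\ell+\log\ell-H(J|Y^+)\\
&\geq\ell+1-\log(1+1/\ell)\,.
\end{align*}
As $Y^+$ has $\ell+1$ bits, it follows that $H(Y^+)=\ell+1-\eta$ with
$0\leq\eta\leq2/\ell$.

By \eqref{eq:cond}, $\E\hat H(X)=\log\ell-K+\delta$. Substituting these
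values and $H(X)=\ell$ in \eqref{eq:I} yields
$$\ell L=\ell F-\eps\delta-q\eta\,,$$
and $0\leq\eps\delta+q\eta\leq15\eps/\ell$ by Lemma~\ref{lem}.

\medskip
\noindent\emph{Parts ii.\ and iii.} By Proposition~\ref{prop} and part i.,
only the upper bound on $U$ remains to be shown. Jensen's inequality and
\eqref{eq:cond} give $2^{-t\hat H(x)}\leq\E[(R/\ell)^t\mid X=x]$. Summing
over $x$,
\begin{equation}\label{eq:Z}
\log\sum_x2^{-t\hat H(x)}\leq\ell-t\log\ell+\log\E R^t\,.
\end{equation}
Since $\eps\leq1/2$, we have $t\leq2\eps\leq1$, and so
$$R^t=\sum_{k\geq0}\frac{(t\ln R)^k}{k!}\leq1+t\ln R+t^2R\,.$$
Using $\log(1+u)\leq u\log e$ and $\E R\leq3$, we get
\begin{equation}\label{eq:moment}
\log\E R^t\leq t(K-\delta)+3t^2\log e\,.
\end{equation}
Insert \eqref{eq:Z}, \eqref{eq:moment}, and
$\log(2^{\ell+1}-2)\leq\ell+1$ in \eqref{eq:U}. Since $(1-\eps)t=\eps$,
the result is
$$\ell U\leq\ell F-\eps\delta+3\eps t\log e
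\leq\ell F-\frac{\eps}{4\ell}+9\eps^2\,,$$
where the last step uses Lemma~\ref{lem} and $t\leq2\eps$.
\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}

Parts i.\ and ii.\ follow at once from Theorem~\ref{thm}. For part iii.,
put $w\defeq\eps\,\ell\,(\log\ell)^2$. Part ii.\ of the theorem reads
$$\frac1{4w}-\frac{9}{(\log\ell)^2}
\leq\frac{F-U}{\eps^2(\log\ell)^2/\ell}\leq\frac{15}{w}\,.$$
The middle term stays bounded as $\ell\to\infty$ if and only if $1/w$
does.\hfill$\blacksquare$

\end{document}
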